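# A short proof of the preprocessing theorem for robust spanning trees with interval data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yaman, Karaşan and Pınar proved that a robust spanning tree under interval costs is always a weak tree and that, if no interval is a single point, some robust tree contains all strong edges. We derive both statements from one chain of four elementary inequalities. The argument gives more: *every* robust tree contains every strong edge whose own interval is not a single point. It uses no induction, exchange of edges or auxiliary family of trees, and it applies to any family of subsets of a finite set.

*Keywords:* Spanning tree; Minmax regret; Interval data; Preprocessing

## 1. Introduction

This note gives a simpler proof of the main structural result of Yaman, Karaşan and Pınar [7]. In their model each edge cost is known only to lie in an interval, and a spanning tree is robust if its largest possible excess over the minimum cost is as small as possible. A tree is weak if it is minimum for some choice of costs. An edge is strong if, for each choice of costs, some minimum spanning tree contains it. The result, which we call the *preprocessing theorem*, has two parts [7, Proposition 3.2 and Corollary 3.3]:

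(A) Every robust tree is weak.

(B) If all intervals have positive length, then some robust tree contains all strong edges.

With the tests for weak and strong edges from the same paper, the theorem allows edges to be excluded or fixed before a robust tree is computed.

The difficulty lies in (B), which [7] reaches through eight intermediate statements and the notion of a unionwise permanent set. Kasperski and Zieliński extended the edge tests to matroids [4], and (A) and (B) to general combinatorial problems [5]; see also [3]. Aron and Van Hentenryck [1] describe strong edges informally as necessary for a robust tree, but their formal statement is again existential. Closest to our conclusion is a result of Merino and Soto [6, Lemma 3.6]: if a matroid has bases that are optimal for all costs, then each of them contains every strong element of uncertain cost. This is the case of zero regret.

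A proof of (B) as stated has to collect all strong edges in one suitably chosen tree. We show that any robust tree will do, so that this task disappears. Two ingredients are borrowed. Inequality (1) below, and its use for (A), come from [7]. Breaking a tie by varying an uncertain cost occurs in [6, Lemma 2.5]. Our contribution is to find such a tie in the worst case scenarios of a second tree, where the cost of a strong edge can be varied freely. We know of no earlier appearance of this argument or of the stronger conclusion for arbitrary regret. Our account of [3–5] is from memory, however, and the detailed comparison in Section 3.2 is with [7].

We use the following notation. The graph $G=(V,E)$ is finite, connected and loopless, and $\Gamma$ is the family of its spanning trees, viewed as edge sets. Edge $e$ has a cost interval $[\underline c_e,\bar c_e]$ and is *non-degenerate* if $\underline c_e<\bar c_e$. A *scenario* is a vector $s\in\prod_{e\in E}[\underline c_e,\bar c_e]$, and $s(F)=\sum_{e\in F}s_e$ for $F\subseteq E$. In particular, $\underline c$ and $\bar c$ are scenarios. A tree is *minimum under $s$* if it minimizes $s(T)$ over $\Gamma$.

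Section 2 introduces weak and strong edges and, for completeness, proves the tests that recognize them. Section 3 proves the main theorem, for which only the definitions and inequality (1) are needed. Section 4 concludes.

## 2. Weak and strong edges

### 2.1. Weak trees

**Definition 2.1.** A tree $T$ is *weak* if it is minimum under some scenario. Its *best scenario* $b^T$ gives cost $\underline c_e$ to each $e\in T$ and cost $\bar c_e$ to each $e\notin T$.

Common edges cancel when two trees are compared. Hence, for all $T,U\in\Gamma$ and every scenario $s$,

$$
b^T(T)-b^T(U)=\underline c(T\setminus U)-\bar c(U\setminus T)\le s(T)-s(U). \tag{1}
$$

**Theorem 2.1** ([7, Theorem 2.1]). *A tree $T$ is weak exactly when it is minimum under $b^T$.*

**Proof.** If $T$ is minimum under $s$, the right side of (1) is non-positive for all $U$, and so is the left side. The converse holds by definition. □

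### 2.2. Recognizing weak and strong edges

**Definition 2.2.** An edge is *usable under $s$* if it belongs to a tree that is minimum under $s$. It is *weak* if it is usable under some scenario, and *strong* if it is usable under every scenario.

One scenario decides each property. The proof is the standard symmetric exchange argument (see [2], and compare [6, Lemma 3.3]), for which we claim no novelty.

**Theorem 2.2** ([7, Theorems 2.2 and 2.3]). *An edge $e$ is weak exactly when it is usable with cost $\underline c_e$ on $e$ and upper bounds elsewhere. It is strong exactly when it is usable with cost $\bar c_e$ on $e$ and lower bounds elsewhere.*

**Proof.** Both statements follow once we show that an edge $e$ usable under $s$ remains usable under any scenario $t$ with $t_e\le s_e$ and $t_f\ge s_f$ for all $f\ne e$.

Let $T\ni e$ be minimum under $s$ and let $U$ be minimum under $t$. We may assume $e\notin U$. The path in $U$ between the ends of $e$ has an edge $f$ joining the two components of $T-e$. Both $T-e+f$ and $U-f+e$ are spanning trees. Minimality of $T$ gives $s_e\le s_f$, hence $t_e\le t_f$. Thus $U-f+e$ is minimum under $t$. □

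## 3. Robust trees

### 3.1. Regret and worst case scenarios

**Definition 3.1.** The *regret* of a tree $T$ under $s$ and its *robust deviation* are

$$
r(T,s)=s(T)-\min_{W\in\Gamma}s(W),\qquad d_T=\max_s r(T,s).
$$

A scenario attaining the maximum is a *worst case scenario* for $T$. A tree is *robust* if it minimizes $d_T$ over $\Gamma$.

Worst case scenarios exist because regret is continuous and the set of scenarios is compact. Robust trees in this sense are the relative robust trees of [7].

### 3.2. The preprocessing theorem

The following theorem contains both (A) and (B).

**Theorem 3.1.** *Every robust tree is weak and contains every non-degenerate strong edge.*

**Proof.** Let $T$ be robust and put $b=b^T$. Take any tree $U$ that is minimum under $b$, and any worst case scenario $s$ for $U$. Then

$$
0\;\le\; b(T)-b(U)\;\le\; s(T)-s(U)\;\le\; d_T-d_U\;\le\;0. \tag{2}
$$

The first inequality is the choice of $U$, and the second is (1). The third holds because $r(T,s)\le d_T$ and $r(U,s)=d_U$, and the fourth because $T$ is robust. So all terms vanish. In particular $b(T)=b(U)$, and $T$ is weak.

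Now let $e$ be a non-degenerate strong edge. Since $e$ is strong, we can choose $U$ to contain $e$, and in every scenario $t$ we have

$$
r(U,t)=\max_{W\in\Gamma,\ e\in W}\bigl(t(U)-t(W)\bigr).
$$

The cost $t_e$ cancels in each difference. Thus, if we change $s_e$ to another value in its interval, $s$ remains a worst case scenario for $U$, and (2) still gives $s(T)=s(U)$. The change alters the cost of $U$, so it must alter the cost of $T$. Hence $e\in T$. □

**Corollary 3.1.** *Restricting the choice of a tree to those that avoid all non-weak edges and contain all non-degenerate strong edges excludes no robust tree.*

**Proof.** All edges of a weak tree are weak, so Theorem 3.1 applies. □

Non-degeneracy cannot be omitted: in a triangle with all costs fixed at 1, all three edges are strong and no tree contains them all. Nevertheless, (2) gives $d_U=d_T$, so each single strong edge, degenerate or not, lies on some robust tree.

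For comparison, the proof of (B) in [7] follows a sequence of trees, each costing no more than its predecessor in every scenario. It shows that the sequence cannot repeat and must reach a tree that is uniquely minimum in some scenario (Lemmas 3.1–3.3 and Corollary 3.1 there). It then identifies the unique minimal unionwise permanent set (Theorem 3.1 and Corollary 3.2). Finally, it relates this set to strong edges and to robust trees (Propositions 3.3 and 3.4). The proof above replaces these eight statements by (1), (2) and the cancellation of $t_e$.

### 3.3. Unionwise permanent sets

These sets are no longer needed for the preprocessing theorem. Since they have some interest of their own, we show that their description in [7] also follows quickly from (1).

**Definition 3.2.** A family of trees is *unionwise permanent* if every scenario has a minimum tree in the family. Let $\Gamma'$ consist of the trees $T$ that are uniquely minimum under $b^T$.

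**Proposition 3.1** ([7, Theorem 3.1, Corollary 3.2, Propositions 3.3 and 3.4]). *Suppose that all edges are non-degenerate. Then $\Gamma'$ is the unique inclusion-minimal unionwise permanent family. It contains a robust tree, and the edges common to its members are exactly the strong edges.*

**Proof.** Fix a tree $T$. Among the trees that cost no more than $T$ in every scenario, choose $U$ with $\underline c(U)$ least, and put $b=b^U$. Suppose that a tree $W\ne U$ has $b(W)\le b(U)$. By (1), $s(W)\le s(U)\le s(T)$ for all $s$. As $W$ has an edge outside $U$, non-degeneracy gives

$$
\underline c(W)<b(W)\le b(U)=\underline c(U),
$$

contrary to the choice of $U$. Hence $U\in\Gamma'$.

Taking $T$ minimum under a given scenario shows that $\Gamma'$ is unionwise permanent, so an edge common to its members is strong. Taking $T$ robust gives a robust member of $\Gamma'$. Finally, each member of $\Gamma'$ is the only minimum tree under some scenario. It therefore contains all strong edges and belongs to every unionwise permanent family. □

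## 4. Conclusion

The preprocessing theorem follows from a tie. If $T$ is robust and $U$ is minimum in the best scenario of $T$, then the two trees have equal cost in every worst case scenario of $U$. A non-degenerate strong edge in $U\setminus T$ would allow this tie to be broken. The proof of Theorem 3.1 uses no property of trees, so it holds unchanged for any non-empty family $\Gamma$ of subsets of a finite set with additive interval costs.
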